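# Two Intervals and a Hold-Out Set of Order 1/ε: The Cost of Validating Networks Trained on Large Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Kivaranovic, Johnson and Leeb certify that one of $K$ trained networks has coverage at least $1-\alpha-\epsilon$ given the data, with probability $1-\delta$. They hold out of order $\log(K/\delta)/\epsilon^2$ observations. We show that order $\log(K/\delta)/\epsilon$ suffices if the prediction may be a union of two intervals and the training sample has size at least of order $\log(K/\delta)/\epsilon^2$. The coverage guarantee holds for i.i.d. data from any distribution and for any training algorithm, stable or not. The procedure may return the real line, but it rarely does so if the expected excess miscoverage of some network is small compared with $\epsilon$.

We also determine the trade-off with length. Suppose that the networks obey a cap on their width, and that the expected length of a randomized prediction may exceed this cap by a factor $1+\gamma\le2$ at each input. For fixed $\alpha\le1/4$, small $\epsilon$ and $\delta$, and large training samples, the worst-case hold-out size has exact order $\log(K/\delta)/\{\epsilon(\epsilon+\gamma)\}$. The lower bound covers every way of reusing the training data. Our procedures need exponentially many refits, so the results concern sample size and not computation.

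## 1 Introduction

A trained network is usually applied to many new inputs, so its coverage should be guaranteed for the data set that was actually observed. Sample splitting gives such a guarantee (Vovk, 2012). Kivaranovic et al. (2020) call it probably approximately valid (PAV). They fit $K$ quantile networks and keep the first that covers enough of a hold-out set of size $h$. By their Theorem 2, coverage then falls short by more than $\epsilon$ with probability at most $K\exp(-2\epsilon^2h)$. They close by arguing that this cost is worth paying on large data sets. We ask how much of it has to be paid.

Many methods reuse the training data. Without further assumptions, the jackknife+ (Barber et al., 2021) and full conformal prediction have no such guarantee. The guarantee for CV+ is at level $1-2\alpha$, with an error of order one over the square root of the fold size (Bian and Barber, 2023). Rolling conformal prediction also attains level $1-2\alpha$ (Cheng et al., 2026). Level $1-\alpha$ is recovered for stable algorithms (Steinberger and Leeb, 2023; Liang and Barber, 2025; Cheng et al., 2026). For unstable algorithms, cross-validation can be as inaccurate as a single fold (Nachum et al., 2025), and Luo and Barber (2024) give further limits on black-box evaluation. Progressive validation (Blum et al., 1999) also has square-root accuracy in the number of observations on which it validates.

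We obtain an error of order $1/h$ without assuming stability. If refitting a network changes which points it covers, then the union of two fits covers more than one of them alone. We prove that a suitably chosen second fit gains enough coverage to pay for the error of cross-validation, up to a remainder of order $1/h$ when the training sample is large.

Section 1.1 defines the hold-out size, and Section 1.2 introduces the gain of a second fit. Section 2 gives two procedures. The first adds a second interval with probability $\gamma$, and the second returns a fixed union of two intervals. Section 3 constructs an example on which no procedure does better, up to a factor depending on $\alpha$. In the same example, lengthening a single interval does not help.

### 1.1 Prediction sets and the hold-out size

Observations $Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R$ are i.i.d. with law $P$, and $(X,Y)$ is a further independent copy. We write $Pf=\int f\,dP$. All maps are assumed measurable.

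A *learner* maps $n$ observations to an interval-valued function $C(\cdot)$. An example is a quantile network at a fixed level, together with its training routine. If a learner is randomized, we condition on its seed in the proofs. A learner has *cap* $w$ if $|C(x)|\le w(x)$ for all $x$ and all training sets, where $|\cdot|$ denotes length.

We are given $K$ learners. Let $R_j$ be the miscoverage probability of the $j$th, conditional on its $n$ training observations, and set
$$
\Delta(P)=\min_{j\le K}\ \mathbb E(R_j-\alpha)_+ .
$$
When $\Delta(P)$ is small, $n$ observations are enough to learn a good interval, and it only remains to certify one.

A *procedure with hold-out size $h$* receives a data set $D$ of $n+h$ observations. It knows the learners and may use all observations in any way. It returns a set-valued function $\Gamma$, which may use fresh randomness for each prediction. Let $p(\Gamma|D)$ be the probability that $Y\in\Gamma(X)$, given $D$ and any random draws made while fitting.

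**Definition 1.** A procedure is *$(\epsilon,\delta)$-PAV* if, for every $P$,
$$
\mathbb P\big(p(\Gamma|D)\ge1-\alpha-\epsilon\big)\ge1-\delta .
$$

This is the finite-sample form of the definition of Kivaranovic et al. (2020). The real line satisfies it, so a requirement on length is needed as well.

**Definition 2.** For learners with cap $w$, an output $\Gamma$ is *$\gamma$-short* if the length of $\Gamma(x)$, averaged over the fresh randomness, is at most $(1+\gamma)w(x)$ for every $x$.

Let $h^*$ be the least positive integer $h$ with the following property. For any $K$ learners with a common cap, there is an $(\epsilon,\delta)$-PAV procedure with hold-out size $h$ whose output is $\gamma$-short with probability at least $3/4$ whenever $\Delta(P)\le\epsilon/40$.

Sample splitting gives a first bound. Keep the first network whose hold-out miscoverage is at most $\alpha+\epsilon/2$, and return $\mathbb R$ if there is none. If $h\ge8\log(2K/\delta)/\epsilon^2$, Hoeffding's inequality makes all $K$ estimates accurate to $\epsilon/4$ with probability at least $1-\delta$. If $\Delta(P)\le\epsilon/40$, the best learner has $R_j\le\alpha+\epsilon/4$ with probability at least $0.9$. Hence, for $\delta\le1/10$ and all $\gamma\ge0$,
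$$
h^*\le\lceil8\log(2K/\delta)/\epsilon^2\rceil. \tag{1}
$$

### 1.2 The gain of a second fit

Fix one learner and an odd integer $m$. Let $D_1=(Z_1,\dots,Z_N)$ with $N=n+m$. Throughout, $H$ and $H'$ denote subsets of $\{1,\dots,N\}$ of size $m$. Let $C_H$ be the fit on the $n$ observations outside $H$, and put
$$
\ell_H(x,y)=\mathbf 1\{y\notin C_H(x)\},\qquad R_H=P\ell_H,\qquad T_H=\frac1m\sum_{i\in H}\ell_H(Z_i).
$$
Write $\bar R$ and $\bar T$ for the averages of $R_H$ and $T_H$ over all $H$. Thus $\bar T$ is the leave-$m$-out estimate of $\bar R$. The *gain* of $H'$ over $H$ is
$$
g=g(H,H')=P\{\ell_H(1-\ell_{H'})\}.
$$
The union $C_H\cup C_{H'}$ has miscoverage $R_H-g$. The probability $V=P|\ell_H-\ell_{H'}|$ that the two losses differ satisfies
$$
V=2g+R_{H'}-R_H. \tag{2}
$$

The symbol $\mathbb E$ denotes expectation over the data. Symbols such as $E_\rho$ denote finite averages over index sets, with the data held fixed.

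## 2 Construction of valid prediction sets from two fits

Besides $D_1$, we use a set $D_2$ of $m$ observations, and in Section 2.2 a third set $D_3$ of the same size. No network is trained on $D_2$ or $D_3$. These sets are too small to estimate a coverage probability to within $\epsilon$. They only have to estimate gains to within a constant factor.

### 2.1 A second interval with probability γ

Algorithm 1 searches for a second fit and decides whether to accept the learner. It tolerates a larger cross-validation error when it finds a larger gain.

> **Algorithm 1: Search and test for one learner**
>
> **Input:** $D_1$, $D_2$, and $\alpha,\epsilon,\gamma$. Put $\lambda=\gamma/300$.
>
> **Set:** three laws $\rho_+,\rho_-,\rho_0$ for a triple $(H,B,H')$.
>
> - Under $\rho_\pm$, the set $H$ is uniform. Each $i\in H$ is put into $B$ independently with probability $\{1\mp\lambda(\ell_H(Z_i)-\alpha)\}/2$. Then $H'$ is a conditionally independent copy of $H$ given $B$.
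> - Under $\rho_0$, the pair $(H,H')$ is uniform subject to $|H\cap H'|=(m+1)/2$, and $B=\emptyset$.
>
> **Set:** $S=\sum_{z\in D_2}\ell_H(z)(1-\ell_{H'}(z))$.
>
> **For** $s\in\{+,-,0\}$: let $\nu_s$ give $(H,B)$ the same law as $\rho_s$ does, and set
> $$\nu_s(H'|H,B)\propto2^S\rho_s(H'|H,B),\qquad \hat G_s=\frac1mE_{\rho_s}\log E_{\rho_s}[2^S|H,B].$$
>
> **Set:** $\nu=(\nu_++\nu_-+\nu_0)/3$ and $\hat G=(\hat G_++\hat G_-+\hat G_0)/3$.
>
> **Return:** $\nu$, and accept if $\bar T\le\alpha+(\gamma\hat G+\epsilon)/2$.

Run Algorithm 1 for each learner and take the first that is accepted. For a new input $x$, draw $(H,H')$ from its law $\nu$. Predict $C_H(x)\cup C_{H'}(x)$ with probability $\gamma$, and $C_H(x)$ otherwise. If no learner is accepted, return $\mathbb R$.

**Theorem 1.** *Let $\alpha,\epsilon,\delta\in(0,1)$, $\gamma\in(0,1]$ and $L=\log(11K/\delta)$. Suppose that $m$ is odd and*
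$$
m\ge\frac{9000L}{\gamma\epsilon},\qquad n\ge\frac{5m}{\epsilon}. \tag{3}
$$
*For arbitrary learners, this procedure has hold-out size $2m$ and is $(\epsilon,\delta)$-PAV. The probability that no learner is accepted is at most $\delta+4\Delta(P)/\epsilon$. If the learners have cap $w$ and one is accepted, the output is $\gamma$-short.*

For constant $\gamma$ and the smallest admissible $m$, condition (3) asks for a training sample of order $L/\epsilon^2$. That is the cost of estimating a single probability to within $\epsilon$. The theorem shows that the observations used for training can also serve this purpose.

The reason for the rate is as follows. The set $B$ is a hold-out set that deliberately favors covered points, or missed points, by an amount of order $\lambda$. If the fit does not react to this choice, a cross-validation error $\epsilon$ appears on $B$ as a deviation of order $\lambda+\epsilon$. Its large-deviation exponent is of order $m(\lambda+\epsilon)^2$, of which the biased choice explains $m\lambda^2$. What remains is linear in $\epsilon$. The proof shows that any reaction of the fit can be charged to the gain.

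*Proof of Theorem 1.* Steps 1 to 5 concern one learner. We repeatedly use Markov's inequality in this form: if $U\ge0$ and $\mathbb EU\le1$, then $\log U\le L$ except with probability $e^{-L}$. Define
$$
\Phi_s(t)=E_{\rho_s}\log E_{\rho_s}[e^{tg}|H,B],\qquad g_0=E_{\rho_0}g,\qquad G=E_\nu g .
$$
Let $\bar\ell_i$ be the average of $\ell_H(Z_i)$ over all $H\ni i$, and put $v=N^{-1}\sum_i\bar\ell_i(1-\bar\ell_i)$. Note that $\bar T=N^{-1}\sum_i\bar\ell_i$.

In Steps 1 and 2, fix $s\in\{+,-\}$, write $\rho=\rho_s$ and $u=s\lambda$, and set
$$
p_H=1+u(\ell_H-\alpha),\qquad q_H=1-u(\ell_H-\alpha),\qquad \psi_H=Pq_H=1-u(R_H-\alpha).
$$
All three lie in $[1-\lambda,1+\lambda]$. Let $\mu$ be the uniform law on pairs $B\subseteq H$. With respect to $\mu$, the densities of $(H,B)$ and of $B$ under $\rho$ are
$$
r(H,B)=\prod_{i\in H\setminus B}p_H(Z_i)\prod_{i\in B}q_H(Z_i),\qquad r(B)=E_\mu[r(H,B)|B].
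$$
Put $b_H=\prod_{i\in B}\{q_H(Z_i)/\psi_H\}$, suppressing its dependence on $B$.

**Step 1: a likelihood ratio is bounded by the gain.** We show that, except with probability $e^{-L}$,
$$
E_\rho\log\frac{b_H}{r(B)}\le L+\Phi_s(4\lambda^2m). \tag{4}
$$
Let $\beta=2\lambda^2m$. Fix $B$, and for $H\supseteq B$ define
$$
a_H=e^{-\beta R_H}\frac{r(H,B)}{b_H}=e^{-\beta R_H}\psi_H^{|B|}\prod_{i\in H\setminus B}p_H(Z_i).
$$
Both $C_H$ and $a_H$ depend only on the observations outside $B$. For $H,H'\supseteq B$,
$$
P\frac{q_H^2}{q_{H'}}=2\psi_H-\psi_{H'}+P\frac{(q_H-q_{H'})^2}{q_{H'}}
\le\frac{\psi_H^2}{\psi_{H'}}+\frac{\lambda^2V}{1-\lambda}
\le\frac{\psi_H^2}{\psi_{H'}}(1+2\lambda^2V).
$$
Since $|B|\le m$, the conditional mean of $b_H^2/b_{H'}$ given the observations outside $B$ is at most $e^{\beta V}$.

Let $\langle\cdot\rangle$ denote the uniform average over $H'\supseteq B$, and define
$$
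U=E_\mu\left[\frac{a_Hb_H^2\,\langle a_{H'}e^{-\beta V}/b_{H'}\rangle}{\langle a_{H'}\rangle^2}\right].
$$
For each $B$, the average over $H$ in this expression is a convex combination of the variables $e^{-\beta V}b_H^2/b_{H'}$. Its weights are proportional to $a_Ha_{H'}$ and do not involve the observations in $B$. Hence $\mathbb EU\le1$.

By the Cauchy–Schwarz inequality,
$$
\langle a_{H'}\rangle^2\le\langle a_{H'}e^{-\beta V}/b_{H'}\rangle\,\langle a_{H'}b_{H'}e^{\beta V}\rangle .
$$
Using $a_Hb_H=e^{-\beta R_H}r(H,B)$ and then (2), we get
$$
U\ge E_\rho\frac{b_H}{\langle r(H',B)e^{\beta(V-R_{H'}+R_H)}\rangle}
=E_\rho\frac{b_H}{r(B)\,E_\rho[e^{2\beta g}|H,B]} .
$$
Markov's and Jensen's inequalities give (4).

**Step 2: the likelihood ratio detects the cross-validation error.** We show that, for every data set,
$$
E_\rho\log\frac{b_H}{r(B)}\ge\frac{um}2(\bar R-\bar T)-\lambda^2m\{(\bar T-\alpha)^2+2v\}-\frac{\lambda^2}4-\frac{\lambda m^2}{4N}. \tag{5}
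$$
Write $A=H\setminus B$ and $\bar p_i=1+u(\bar\ell_i-\alpha)$. Given $B$, compare the law of $H$ under $\rho$ with the law proportional to $\prod_{i\in A}\bar p_i$. Their Kullback–Leibler divergence is nonnegative, so
$$
E_\rho\log\frac{r(H,B)}{r(B)}\ge E_\rho\sum_{i\in A}\log\bar p_i-E_\rho\log E_\mu\Big[\prod_{i\in A}\bar p_i\,\Big|\,B\Big].
$$
The left side of (5) is therefore at least $J_1-J_2-J_3$, where
$$
J_1=-E_\rho\big[|B|\log\psi_H\big],\qquad
J_2=E_\rho\sum_{i\in A}\log\frac{p_H(Z_i)}{\bar p_i},\qquad
J_3=E_\rho\log E_\mu\Big[\prod_{i\in A}\bar p_i\,\Big|\,B\Big].
$$

*The term $J_1$.* For $x,y<1$, two applications of $\log t\le t-1$ give
$$
-(1-y)\log(1-x)\ge x-y-(1-y)\log(1-y)\ge x-y^2 .
$$
Take $x=u(R_H-\alpha)$ and $y=u(T_H-\alpha)$, so that $E_\rho[|B|\mid H]=m(1-y)/2$.

Now $T_H$ is the sum of $m^{-1}\sum_{i\in H}\bar\ell_i$ and $m^{-1}\sum_{i\in H}(\ell_H(Z_i)-\bar\ell_i)$. For uniform $H$, the first part has variance at most $1/(4m)$. The second has mean square at most $v$, by Jensen's inequality. So $T_H$ has variance at most $1/(2m)+2v$, and
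$$
J_1\ge\frac{um}2(\bar R-\alpha)-\frac{\lambda^2m}2\Big\{(\bar T-\alpha)^2+\frac1{2m}+2v\Big\}.
$$

*The term $J_2$.* An index $i\in H$ lies in $A$ with probability $p_H(Z_i)/2$. For uniform $H\ni i$, the variable $p=p_H(Z_i)$ has mean $\bar p_i$ and variance $\lambda^2\bar\ell_i(1-\bar\ell_i)$. Since $p\log(p/\bar p_i)\le p^2/\bar p_i-p$,
$$
J_2\le\frac m2\cdot\frac{\lambda^2v}{1-\lambda}\le\lambda^2mv .
$$

*The term $J_3$.* Under $\mu$ and given $B$, the set $A$ is a uniform subset of size $m-|B|$ of the complement of $B$. By Maclaurin's inequality, the mean of $\prod_{i\in A}\bar p_i$ is at most the $|A|$th power of the mean of $\bar p_i$ over $i\notin B$. The mean of $\bar\ell_i$ over $i\notin B$ is within $|B|/N$ of $\bar T$. Also $|A||B|\le m^2/4$ and $E_\rho|A|=m\{1+u(\bar T-\alpha)\}/2$. Hence
$$
J_3\le\frac{um}2(\bar T-\alpha)+\frac{\lambda^2m}2(\bar T-\alpha)^2+\frac{\lambda m^2}{4N}.
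$$
The three bounds together give (5).

**Step 3: $v$ is bounded by the gain.** We show that, except with probability $e^{-L}$,
$$
v\le6g_0+12L/m. \tag{6}
$$
Let $k=(m+1)/2$, and call two sets *neighbors* if they share exactly $k$ indices. If two sets share exactly one index, form their *midpoint* from that index and a random half of the remaining indices of each. The midpoint is a neighbor of both.

Fix $i$. Let $H_1,H_2$ be independent and uniform among the sets containing $i$. Let $H_3$ be uniform among the sets that meet $H_1\cup H_2$ exactly in $\{i\}$; such sets exist because $N\ge3m$. Inserting two midpoints gives a path of four steps from $H_1$ through $H_3$ to $H_2$. The construction is invariant under permutations that fix $i$. So each step is uniform among the pairs of neighbors that both contain $i$.

The losses at $Z_i$ of the two endpoints differ with probability $2\bar\ell_i(1-\bar\ell_i)$. In that case some step changes the loss, and in each step the two directions of change are equally likely. Averaging over $i$ gives
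$$
2v\le\frac8kE_{\rho_0}S_0,\qquad S_0=\sum_{i\in H\cap H'}\ell_H(Z_i)(1-\ell_{H'}(Z_i)).
$$
Given the observations outside $H\cap H'$, the count $S_0$ is binomial with parameters $k$ and $g$. Thus $E_{\rho_0}[2^{S_0}e^{-kg}]$ has mean at most one. By Markov's and Jensen's inequalities, $(\log2)E_{\rho_0}S_0\le kg_0+L$ except with probability $e^{-L}$. Since $4/\log2<6$, this proves (6).

**Step 4: $D_2$ measures the gain.** We show that, for each $s\in\{+,-,0\}$ and except with probability $2e^{-L}$,
$$
\Phi_s(m/2)-L\le m\hat G_s\le mE_{\nu_s}g+L. \tag{7}
$$
Condition on $D_1$. Then $\rho_s$ is fixed, and $S$ is binomial with parameters $m$ and $g$.

Let $\tilde\rho$ be obtained from $\rho_s$ by reweighting the conditional law of $H'$ given $(H,B)$ by $e^{mg/2}$. The variable $E_{\tilde\rho}[2^{-S}e^{mg/2}]$ has mean at most one. Applying Jensen's inequality twice, its logarithm is at least
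$$
-E_{\rho_s}\log E_{\tilde\rho}[2^Se^{-mg/2}|H,B]=\Phi_s(m/2)-m\hat G_s .
$$
The variable
$$
E_{\rho_s}[2^Se^{-mg}]=E_{\rho_s}\Big[E_{\rho_s}[2^S|H,B]\;E_{\nu_s}[e^{-mg}|H,B]\Big]
$$
also has mean at most one, and its logarithm is at least $m\hat G_s-mE_{\nu_s}g$. Markov's inequality gives (7).

**Step 5: combining the bounds.** Except with probability $9e^{-L}$, we have (4) for both signs, (6), and (7) for all three values of $s$. Work on this event. Every $\hat G_s$ is nonnegative, and $\Phi_0(m/2)\ge mg_0/2$ by Jensen's inequality. So (7) yields
$$
G\ge\hat G-L/m,\qquad g_0\le2\hat G_0+2L/m\le6\hat G+2L/m. \tag{8}
$$
By (6), $v\le12\hat G_0+24L/m$. Since $8\lambda^2\le1$, Jensen's inequality also gives
$$
\Phi_s(4\lambda^2m)\le8\lambda^2\Phi_s(m/2)\le8\lambda^2(m\hat G_s+L).
$$
Insert these bounds into (4) and (5), with $s$ the sign of $\bar R-\bar T$. Since $8\hat G_s+24\hat G_0\le72\hat G$,
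$$
\frac{\lambda m}2|\bar R-\bar T|\le L+\lambda^2\Big(56L+\frac14\Big)+72\lambda^2m\hat G+\lambda^2m(\bar T-\alpha)^2+\frac{\lambda m^2}{4N}.
$$
The first two terms on the right sum to at most $3L/2$. By (3), both $3L/(\lambda m)$ and $m/(2N)$ are at most $\epsilon/10$. Dividing by $\lambda m/2$, we obtain
$$
|\bar R-\bar T|\le0.48\,\gamma\hat G+\frac{|\bar T-\alpha|}{150}+\frac\epsilon5. \tag{9}
$$

Suppose that the learner is accepted. The map $t\mapsto t+|t|/150$ is increasing, so (9) gives
$$
\bar R-\alpha\le\frac{151}{300}(\gamma\hat G+\epsilon)+0.48\,\gamma\hat G+\frac\epsilon5\le\gamma\hat G+0.71\epsilon. \tag{10}
$$
Under $\nu$ the set $H$ is uniform, so the prediction has miscoverage $\bar R-\gamma G$. By (8) and (10), this is at most $\alpha+0.71\epsilon+L/m\le\alpha+\epsilon$.

Suppose next that $\bar R\le\alpha+\epsilon/4$. Then either $\bar T\le\alpha$, or (9) gives
$$
\bar T-\alpha\le\frac{150}{149}\big(0.48\,\gamma\hat G+0.45\epsilon\big)\le\frac{\gamma\hat G+\epsilon}2 .
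$$
In both cases the learner is accepted.

By a union bound, these conclusions hold for all $K$ learners except with probability $9Ke^{-L}\le\delta$. This proves the PAV claim. Finally, consider the learner $j$ that attains $\Delta(P)$. Each of its $R_H$ has the law of $R_j$, so $\mathbb E(\bar R-\alpha)_+\le\Delta(P)$. Hence $\mathbb P(\bar R>\alpha+\epsilon/4)\le4\Delta(P)/\epsilon$, which proves the second claim. The claim on length is immediate. ∎

### 2.2 A fixed union of two intervals

The procedure of Theorem 1 draws a new pair of fits for each prediction. If the second interval is always allowed, one pair can be chosen once and for all. Algorithm 2 makes this choice on $D_3$.

> **Algorithm 2: Selection of one pair**
>
> **Input:** $D_3$, and the law $\nu$ from Algorithm 1 run with $\gamma=1/2$.
>
> **Set:** $\ell^\circ$ to be the average of the functions $\ell_H$ over all $H$.
>
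> **Set:** for each pair $(H,H')$, with $\theta=1/250$ and $c=1/200$,
> $$f=\ell_H\ell_{H'}-\ell^\circ,\qquad W=\theta\sum_{z\in D_3}\big(f(z)+c|f(z)|\big).$$
>
> **Draw:** one pair $(\hat H,\hat H')$ from the law proportional to $e^{-W}\nu$.
>
> **Return:** $\Gamma(x)=C_{\hat H}(x)\cup C_{\hat H'}(x)$.

As before, we use the first accepted learner and return $\mathbb R$ if there is none.

**Theorem 2.** *Let $\alpha,\epsilon,\delta\in(0,1)$. Suppose that $m$ is odd, $m\ge18000\log(11K/\delta)/\epsilon$ and $n\ge5m/\epsilon$. For arbitrary learners, this procedure has hold-out size $3m$ and is $(\epsilon,\delta)$-PAV. With probability at least $1-\delta-4\Delta(P)/\epsilon$, its output is the union of two interval functions, each fit by the same learner on $n$ of the observations.*

*Proof of Theorem 2.* The second claim follows from Theorem 1 with $\gamma=1/2$. For the first, imagine running Algorithm 2 for every learner. Fix one learner and condition on $D_1$ and $D_2$.

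We have $|f|\le1$, $\theta(1+c)^2\le c$, and $e^t\le1+t+t^2$ for $|t|\le1$. So for each pair,
$$
\mathbb Ee^{-W}\le e^{-\theta mPf},\qquad \mathbb Ee^{W}\le e^{\theta m(Pf+2cP|f|)}. \tag{11}
$$
Let $\hat f$ be the function $f$ of the drawn pair. Averaged over $D_3$ and the draw, the variable $e^{\theta mP\hat f}E_\nu e^{-W}$ has mean $E_\nu\mathbb Ee^{-W+\theta mPf}\le1$. Thus, except with probability $e^{-L}$,
$$
\theta mP\hat f\le L-\log E_\nu e^{-W}\le L+E_\nu W .
$$
By (11) and Jensen's inequality, $\exp E_\nu[W-\theta m(Pf+2cP|f|)]$ also has mean at most one. Since $E_\nu Pf=-G$, except with total probability $2e^{-L}$ we have
$$
P\hat f\le-G+2c\,E_\nu P|f|+500L/m. \tag{12}
$$

Let $H_1,H_2$ be independent and uniform. Because the losses are binary, the triangle inequality gives
$$
E_\nu P|f|\le G+E\,P|\ell_{H_1}-\ell_{H_2}| .
$$
Choose $H_3$ uniformly among the sets that meet each of $H_1$ and $H_2$ in exactly one index, and insert midpoints as in Step 3. By permutation invariance, each of the four steps has law $\rho_0$. Since $E_{\rho_0}V=2g_0$, we get $E_\nu P|f|\le G+8g_0$.

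On the event of Step 5, (8) and (12) now yield
$$
P\hat f\le-0.99\,G+0.08\,g_0+500L/m\le-\hat G/2+502L/m .
$$
The returned union has miscoverage $\bar R+P\hat f$. If the learner is accepted, (10) bounds this by $\alpha+0.71\epsilon+502L/m\le\alpha+\epsilon$. The exceptional events of all learners have total probability at most $11Ke^{-L}=\delta$. ∎

### 2.3 Discussion of contributions

Several tools above are standard. Step 4 and Algorithm 2 use exponential weights and relative PAC-Bayesian bounds in the manner of Catoni (2007); see Blanchard and Fleuret (2007) for bounds on a single draw. Weights that depend on the unknown risk, like $a_H$, are also used by Catoni. Step 2 resembles the bits-back argument of Hinton and van Camp (1993). The product $\ell_H\ell_{H'}$ is the tandem loss used for majority votes (Masegosa et al., 2020).

The closest earlier idea is to transfer a guarantee between two fits and pay for their disagreement (Kääriäinen, 2005; Mhammedi et al., 2019). Such bounds improve when the fits happen to agree. Inequality (9) instead charges the error of cross-validation to a quantity that the procedure recovers as coverage. We are not aware of an earlier guarantee of the form of Theorem 2 for arbitrary learners.

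The procedures fit each learner $\binom{n+m}{m}$ times, and the constants have not been optimized. The second fit may come from an unusual subsample. For this reason we compare lengths with a cap, which can be enforced by truncation, and not with the length of a typical fit.

## 3 A matching example

### 3.1 Artificial data

The lower bound needs a problem on which $n$ observations suffice for learning, while all $n+h$ together carry only about $h$ observations' worth of evidence that learning has succeeded. We obtain it by splitting hints about the responses among the covariates of many observations. This is the additive form of secret sharing (cf. Shamir, 1979). The testing argument is the usual second-moment method for mixtures (Ingster and Suslina, 2003).

**Theorem 3.** *Let $0<\alpha\le1/4$, $0<\epsilon\le\alpha/5$, $0<\delta\le1/10$, $\gamma\in[0,1]$ and $\eta>0$. Let $n,K,h$ be positive integers with*
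$$
h\le\frac{\alpha^2\log(K/\delta)}{300\,\epsilon(\epsilon+\gamma)}. \tag{13}
$$

*(a) There are $K$ learners with cap $w\equiv1$ such that the following holds. For every $(\epsilon,\delta)$-PAV procedure with hold-out size $h$, there is a $P$ with $\Delta(P)\le\eta$ under which the output is $\gamma$-short with probability at most $2/3$.*

*(b) Let $\Lambda$ be any positive number. If (13) holds with $\gamma=0$, then (a) remains true when "$\gamma$-short" is replaced by "interval-valued, with expected length at most $\Lambda$ at every $x$."*

Part (a) allows arbitrary prediction sets and unlimited computation. Part (b) shows that the saving in Theorem 2 cannot be obtained by lengthening one interval by any fixed factor. The learners are artificial, so the theorem does not rule out better results for a particular training algorithm.

*Proof of Theorem 3.* The notation of this proof is separate from that of Section 2. For (b), put $\gamma=0$. Set
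$$
N=n+h,\qquad k=\lceil n/h\rceil,\qquad \pi=\binom n{k-1}^{-1},
$$
$$
Q=2+\lfloor\gamma/\epsilon\rfloor,\qquad \kappa=\frac{\alpha+3\epsilon}{1-1/Q},\qquad \zeta=\frac{5\epsilon}\alpha .
$$
Then $\kappa,\zeta\le1$ and $\gamma/Q\le\epsilon$. Identify $\mathbb Z_Q$ with $\{0,\dots,Q-1\}$. To a label $y\in\mathbb Z_Q$ attach the unit interval $I_y=[\sigma y,\sigma y+1)$, where $\sigma=1$ in (a) and $\sigma=1+\Lambda/\epsilon$ in (b).

**The distributions.** Take $M$ individuals, with $M$ large, and draw a *population* as follows.

1. Give each individual $i$ an independent uniform label $y_i\in\mathbb Z_Q$.
2. Declare each set $A$ of $k$ individuals *active*, independently with probability $\pi$.
3. Draw $j^*$ uniformly from $\{1,\dots,K\}$.
4. For each active $A$ and each $j\le K$, draw an independent error $e_{A,j}\in\mathbb Z_Q$. For $j\ne j^*$ it is uniform. For $j=j^*$ it is set to $0$ with probability $\zeta$ and is uniform otherwise.
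5. Independently for each such pair $(A,j)$, draw shares $(\xi_{A,j,i})_{i\in A}$ uniformly subject to
$$
\sum_{i\in A}\xi_{A,j,i}=\sum_{i\in A}y_i+e_{A,j}\pmod Q .
$$

The *record* of individual $i$ consists of the identity $i$, the active sets containing $i$, and the shares of $i$.

A population defines a law $P$. Draw an individual $i$ uniformly, and draw $Y$ uniformly from $I_{y_i}$. With probability $\kappa$ the observation is *hard*, and $X$ is the record of $i$. Otherwise $X$ is the record together with $y_i$. Over all populations, $X$ has finitely many possible values, which we identify with points of $\mathbb R^d$.

A *null population* is drawn in the same way, except that all errors are uniform. Its shares are then independent and uniform. Its law $P$ is defined as above, except that each observation uses a fresh uniform label in place of $y_i$.

**The learners.** If $x$ shows a label $y$, learner $j$ predicts $I_y$. Otherwise $x$ is the record of some individual $i$. The learner looks for the first active $A\ni i$, in a fixed order, whose other members all occur in its training set. It reads their labels from their responses and predicts $I_{\hat y}$, where
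$$
\hat y=\sum_{i'\in A}\xi_{A,j,i'}-\sum_{i'\in A\setminus\{i\}}y_{i'}=y_i+e_{A,j}\pmod Q .
$$
If there is no such set, or if the input cannot arise from a population, it predicts $I_0$.

Condition on $n$ distinct training individuals. Any other individual has a usable active set with probability
$$
p=1-(1-\pi)^{1/\pi}\ge1-e^{-1}>3/5 .
$$
The sets available to different such individuals are different. Hence the events that learner $j^*$ guesses their labels wrongly are independent, each with probability $(1-1/Q)(1-\zeta p)$.

As $M\to\infty$, the training individuals are distinct with probability tending to one and form a vanishing fraction of the population. By the law of large numbers, $R_{j^*}$ converges in probability to
$$
(\alpha+3\epsilon)(1-\zeta p)\le(\alpha+3\epsilon)(1-3\epsilon/\alpha)<\alpha .
$$
So the mean of $\Delta(P)$ over populations tends to zero. In particular, $\Delta(P)\le\eta$ with probability tending to one.

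**Short outputs are invalid under the null.** Let $\mathcal E$ be the event that the output meets the requirement of (a), or of (b), at each of the finitely many possible values of $X$. Under a null law, the response of a hard observation is uniform on the union of the $Q$ intervals and independent of $X$.

On $\mathcal E$, coverage on hard observations is at most $1/Q+\epsilon$. In (a), it is at most $(1+\gamma)/Q$. In (b), an interval can meet both $I_0$ and $I_1$ in positive length only if it is longer than $\Lambda/\epsilon$, which has probability at most $\epsilon$. In both cases the total miscoverage is at least
$$
\kappa(1-1/Q-\epsilon)\ge\alpha+2\epsilon .
$$
Let $\mathbf P_0$ and $\mathbf P_1$ be the laws of the $N$ observations and the procedure's draws, averaged over null populations and over populations, respectively. The procedure is PAV under each null law, so $\mathbf P_0(\mathcal E)\le\delta$.

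**The two mixtures are hard to distinguish.** Under both, the $N$ sampled individuals have the same law and are distinct except with probability $N^2/M$. Condition on distinct individuals. Their labels are then independent and uniform under both mixtures.

Any proper subset of the shares of a pair $(A,j)$ is uniform and independent of the labels. So only active sets contained in the sample contribute to the likelihood ratio of $\mathbf P_1$ to $\mathbf P_0$, which is
$$
\mathcal L=\frac1K\sum_{j=1}^K\ \prod_{A\text{ active, contained in the sample}}\big(1-\zeta+\zeta Q\,\mathbf 1\{e_{A,j}=0\}\big).
$$
Here $e_{A,j}$ is computed from the observed shares and labels. Under $\mathbf P_0$, given the active sets, the factors are independent with mean one and variance
$$
\chi=\zeta^2(Q-1)\le25\epsilon(\epsilon+\gamma)/\alpha^2 .
$$
Averaging over the active sets gives
$$
\operatorname{Var}\mathcal L=\frac{(1+\pi\chi)^{\binom Nk}-1}K\le\frac1K\exp\Big\{\chi\pi\binom Nk\Big\}.
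$$
We have $N/k\le2h$ and $k-1<n/h$. Therefore
$$
\pi\binom Nk=\frac Nk\prod_{t=n+1}^{N-1}\frac t{t-k+1}\le2eh\le6h .
$$
Indeed, the product is empty if $h=1$, and otherwise it is at most $(1-1/h)^{-(h-1)}\le e$.

By (13), $6h\chi\le\frac12\log(K/\delta)$, so $\operatorname{Var}\mathcal L\le(K\delta)^{-1/2}$. The Cauchy–Schwarz inequality yields
$$
\mathbf P_1(\mathcal E)\le\frac{N^2}M+\delta+\sqrt{\delta\operatorname{Var}\mathcal L}
\le\frac{N^2}M+\delta+\Big(\frac\delta K\Big)^{1/4}
\le\frac{N^2}M+0.663 .
$$

Choose $M$ so large that $N^2/M\le0.001$ and that $\Delta(P)\le\eta$ with probability at least $0.999$. This choice does not depend on the procedure. Since $0.664/0.999<2/3$, some population has $\Delta(P)\le\eta$ and gives $\mathcal E$ probability at most $2/3$. ∎

### 3.2 The trade-off between length and hold-out size

**Corollary 1.** *There is a universal constant $c_0$ with the following property. Let $0<\alpha\le1/4$, $0<\epsilon\le\alpha/5$, $0<\delta\le1/10$ and $\gamma\in[0,1]$. If $n\ge c_0\log(K/\delta)/\{\epsilon^2(\epsilon+\gamma)\}$, then*
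$$
\frac{\alpha^2}{300}\cdot\frac{\log(K/\delta)}{\epsilon(\epsilon+\gamma)}\ \le\ h^*\ \le\ c_0\,\frac{\log(K/\delta)}{\epsilon(\epsilon+\gamma)} .
$$

The lower bound is Theorem 3(a) with $\eta=\epsilon/40$. For the upper bound, use (1) if $\gamma\le\epsilon$. If $\gamma>\epsilon$, use Theorem 1 with the smallest admissible $m$. When $\Delta(P)\le\epsilon/40$, its output is $\gamma$-short with probability at least $0.9-\delta\ge3/4$.

## 4 Conclusion

For fixed $\alpha\le1/4$ and large training samples, we have determined up to constants how far the hold-out size of Kivaranovic et al. (2020) can be reduced in the worst case. An allowance $\gamma$ in length starts to help once it exceeds $\epsilon$. A full second interval brings the hold-out size from order $\log(K/\delta)/\epsilon^2$ to order $\log(K/\delta)/\epsilon$, and no procedure with that length does better for all learners. The exact dependence on $\alpha$ remains open. So does the question of how much of the saving can be had with a moderate number of refits.

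## References

Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Annals of Statistics*, 49.

Bian, M. and Barber, R. F. (2023). Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics*, 17.

Blanchard, G. and Fleuret, F. (2007). Occam's hammer. *COLT*.

Blum, A., Kalai, A., and Langford, J. (1999). Beating the hold-out: Bounds for K-fold and progressive cross-validation. *COLT*.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS Lecture Notes–Monograph Series, 56.

Cheng, C., Liang, R., and Barber, R. F. (2026). Rolling conformal prediction in sequential model training. arXiv:2609.26951.

Hinton, G. E. and van Camp, D. (1993). Keeping the neural networks simple by minimizing the description length of the weights. *COLT*.

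Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kääriäinen, M. (2005). Generalization error bounds using unlabeled data. *COLT*.

Kivaranovic, D., Johnson, K. D., and Leeb, H. (2020). Adaptive, distribution-free prediction intervals for deep networks. *AISTATS*. arXiv:1905.10634.

Liang, R. and Barber, R. F. (2025). Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. *Annals of Statistics*, 53.

Luo, Y. and Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

Masegosa, A. R., Lorenzen, S. S., Igel, C., and Seldin, Y. (2020). Second order PAC-Bayesian bounds for the weighted majority vote. *NeurIPS*.

Mhammedi, Z., Grünwald, P., and Guedj, B. (2019). PAC-Bayes un-expected Bernstein inequality. *NeurIPS*.

Nachum, I., Urbanke, R., and Weinberger, T. (2025). The structure of cross-validation error: Stability, covariance, and minimax limits. arXiv:2511.03554.

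Shamir, A. (1979). How to share a secret. *Communications of the ACM*, 22.

Steinberger, L. and Leeb, H. (2023). Conditional predictive inference for stable algorithms. *Annals of Statistics*, 51.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.
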